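# When the Reweighted Coin Sticks: A Logarithmic Speed Limit for Adaptive Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, keeping each weight with a probability that grows with its magnitude gives an unbiased gradient of a penalized loss, such as the lasso. We ask whether this adaptive dropout algorithm finds the sparse minimizer. With binary masks and an arbitrarily small amount of Gaussian gradient noise, it barely can. The step sizes $\rho_t=t^{-p}$, $0\le p\le1$, fail with probability one. For regular schedules, convergence holds exactly when $\sum_t t\rho_t^2/\log t<\infty$. Over all nonincreasing, nonsummable schedules, the best rate for the last iterate is $(\log t)^{-1+o(1)}$. With a constant step size, every penalty with a kink at zero drives all weights to zero in time average, whatever the data. Gaussian masks have the same effective penalty but converge at a polynomial rate. Two methods that the dropout–regularization duality identifies can therefore differ exponentially in running time.

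## 1 Introduction

Sparse models are classically obtained by regularized empirical risk minimization,
$$
\underset{\mathbf w}{\text{minimize}}\quad F(\mathbf w)=\mathcal L(\mathbf w)+\lambda\sum_j\Omega(w_j),
$$
where a kink of $\Omega$ at the origin produces exact zeros. Deep networks are often sparsified differently, by masking small weights more aggressively than large ones. LeJeune, Javadi, and Baraniuk [1] connected the two approaches. They showed that, in linear regression, every monotone *adaptive dropout* rule has an effective penalty $\Omega$, which depends only on the first two moments of the masks. Whiteout [2] and Bridgeout [3] similarly produce sparse penalties in expectation.

This duality concerns objectives, and [1] leaves the convergence of the algorithms open. When the mask distribution is fixed, the dynamics are well behaved. Projected dropout converges almost surely to a stationary set [4]. In linear regression with a constant step, the iterates fluctuate around a ridge solution and approach a unique stationary law geometrically fast [5, 6]. An adaptive rule, however, must send the keep probability $\alpha$ to zero to create a kink, and an unbiased binary mask multiplies each surviving gradient by $1/\alpha$. The gradient noise is thus singular precisely at sparse solutions. Does the algorithm converge to them?

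We show that it does so only for unusually small step sizes, and then only logarithmically fast (Theorems 4 and 5). A weight that lands at a small value $u$ is frozen for about $1/|u|$ iterations and then jumps by about $\rho_t/|u|$. We prove that a weight attracted to zero cannot avoid such landings. The lower bounds hold for any continuously differentiable loss, at every solution with an attracting zero coordinate. For constant steps we give an integral test for the collapse of all weights, and we identify their limiting law as log-uniform (Theorem 7). Gaussian masks, or a vanishing floor on $\alpha$, restore polynomial rates (Theorem 8).

These conclusions do not follow from the theory of heavy-tailed stochastic approximation. That theory gives convergence under $\sum_t\rho_t^p<\infty$ when conditional $p$-th noise moments are controlled for some $p>1$, and it proves sharpness by constructing noise with rare shocks [7, 8]. Here the conditional $p$-th moment has order $|w_j|^{1-p}$, so none is controlled, and the algorithm generates its own shocks. The mechanism has a precedent in physics, in Bouchaud's trap model [9] and especially in subrecoil laser cooling [10], where a jump rate vanishes at the origin. We borrow from there the idea that arrivals near the origin are almost uniformly spread.

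For theory, our results show that the effective penalty does not determine whether an adaptive dropout method converges. For the design of methods, they identify the unbounded factor $1/\alpha$ in binary masks as the cause and give a simple repair.

## 2 Background

**Notation.** We write $\odot$ for the element-wise product, $\|\cdot\|$ for the Euclidean norm, and $\phi$ for the standard normal density. The history before step $t$ is $\mathcal F_t$. Positive constants $c,C$ may change between lines and depend on the problem and the algorithm, but never on time. Sums involving $\log t$ start at a sufficiently large $t$.

### 2.1 Adaptive Dropout and Its Effective Penalty

Weights are kept in a box $[-R,R]^d$, $R\ge1$, by the clipping map $\Pi$. A *rule* is a continuous even function $\alpha:[-R,R]\to[0,1]$ that is nondecreasing in $|u|$ and positive for $u\neq0$. Its effective penalty [1] satisfies
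$$
\lambda\Omega'(u)=u\left(\alpha(u)^{-1}-1\right).\tag{1}
$$
We call the rule *kinked* if $a_1|u|\le\alpha(u)\le a_2|u|$ for some $a_1,a_2>0$. This holds whenever $0<\Omega'(0+)<\infty$. Examples are the lasso, for which $\alpha(u)=|u|/(|u|+\lambda)$, the elastic net, SCAD, MCP, and LogSum$(\varepsilon)$ with $\varepsilon>0$.

Unless stated otherwise, masks are *binary*: $s^t_j$ equals $1/\alpha(w_j^t)$ with probability $\alpha(w_j^t)$ and is zero otherwise. The algorithm is
$$
\mathbf w^{t+1}=\Pi\left(\mathbf w^t-\rho_t\,\mathbf s^t\odot\mathbf g^t\right),\qquad \mathbf g^t=\nabla\mathcal L_t(\mathbf s^t\odot\mathbf w^t)+\sigma\boldsymbol\xi^t .\tag{2}
$$
This is the iteration of [1, Section 3], with weight clipping and stochastic gradients.

The losses $\mathcal L_t$ are drawn i.i.d. from a finite family of $C^1$ mini-batch losses with mean $\mathcal L$; full batches are allowed. The entries of $\boldsymbol\xi^t$ are standard normal and may be correlated, as with Gaussian label noise in regression. The level $\sigma>0$ is arbitrary. Given $\mathcal F_t$, the individual masks, $\mathcal L_t$, and $\boldsymbol\xi^t$ are independent. The starting point $\mathbf w^1$ is fixed and has no zero entry, so almost surely no iterate has one. A *schedule* is a deterministic nonincreasing sequence $\rho_t\in(0,1]$ with $\tau_T=\sum_{t\le T}\rho_t\to\infty$.

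In the *linear case*, the $\mathcal L_t$ are least-squares losses, $\mathcal L(\mathbf w)=\frac1{2n}\|\mathbf y-\mathbf X\mathbf w\|^2$, and $\frac1n\mathbf X^\top\mathbf X$ has unit diagonal. Since $\mathbb E s_j=1$ and $\mathbb Es_j^2=1/\alpha(w_j)$, the duality then reads
$$
\mathbb E[\mathbf s^t\odot\mathbf g^t\mid\mathcal F_t]=\nabla F(\mathbf w^t).\tag{3}
$$

**Stable zeros.** A point $\mathbf w^*$ in the box has a *stable zero* at $j$ if $w_j^*=0$ and, for some $\beta>0$ and $\varepsilon_0\in(0,R)$,
$$
\operatorname{sgn}(w^t_j)\,\mathbb E[g_j^t\mid\mathcal F_t,\ s_j^t\ne0]\ge\beta\quad\text{whenever }\|\mathbf w^t-\mathbf w^*\|\le\varepsilon_0 .
$$
In the linear case this follows, by (3), from the usual strict optimality condition $|\partial_j\mathcal L(\mathbf w^*)|<\lambda\Omega'(0+)$.

### 2.2 Where a Weight Lands

Fix $j$ and write $x_t=w_j^t$. We say that the weight *jumps* at step $t$ if $s_j^t\neq0$. The jump has *length* $\rho_t|g_j^t|/\alpha(x_t)$ and *lands* at $x_t-\rho_tg_j^t/\alpha(x_t)$, both measured before clipping. Let $q_t(u)\,du$ be the probability, given $\mathcal F_t$, of jumping and landing in $du$. Then $q_t(u)$ is the average of
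$$
\frac{\alpha(x_t)^2}{\sigma\rho_t}\,\phi\!\left(\frac{\alpha(x_t)(x_t-u)/\rho_t-m}{\sigma}\right)\tag{4}
$$
over $m=\partial_j\mathcal L_t(\mathbf s^t\odot\mathbf w^t)$, conditional on a jump. For a kinked rule, every entry of $\mathbf s^t\odot\mathbf w^t$ is bounded by $1/a_1$, so $|m|\le M$ for a constant $M$.

**Lemma 1.** *For a kinked rule:*

1. *If $|u|\le\sqrt{\rho_t}$, then $q_t(u)\le C$ and $|q_t(u)-q_t(0)|\le C|u|/\sqrt{\rho_t}$.*
2. *If $\delta\sqrt{\rho_t}\le|x_t|\le\sqrt{\rho_t}/\delta$, then $q_t(0)\ge c_\delta>0$.*
3. *For all $u$, $\;q_t(u)+q_t(-u)\ge2q_t(0)\exp\left(-\alpha(x_t)^2u^2/(2\sigma^2\rho_t^2)\right)$.*

*Proof.* Write $x_t=z\sqrt{\rho_t}$, $u=v\sqrt{\rho_t}$, and $\alpha(x_t)=a|x_t|$ with $a\in[a_1,a_2]$. Then (4) equals
$$
\frac{a^2z^2}{\sigma}\,\phi\!\left(\frac{a|z|(z-v)-m}{\sigma}\right).
$$
This function and its $v$-derivative are bounded uniformly over $z\in\mathbb R$, $|v|\le1$, and $|m|\le M$. At $v=0$ it is bounded below for $\delta\le|z|\le1/\delta$. The last claim follows from $\phi(y+h)+\phi(y-h)=2\phi(y)e^{-h^2/2}\cosh(yh)$. ∎

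For any rule, we can split the law of $x_t$ according to the last jump. It has an atom of mass $(1-\alpha(x_1))^{t-1}$ at $x_1$. On $(-R,R)$, the remainder has density
$$
p_t(u)=\sum_{i<t}\mathbb E[q_i(u)]\,(1-\alpha(u))^{t-i-1}.\tag{5}
$$
Put $\kappa_i=\mathbb E q_i(0)$ and $K_t=\sum_{i<t}\kappa_i$. Suppose that the rule is kinked and $|u|<\sqrt{\rho_t}$. By Lemma 1, replacing $q_i(u)$ by $q_i(0)$ in the terms $i\le t$ of a sum like (5) changes it by at most
$$
\frac{C|u|}{\sqrt{\rho_t}\,\alpha(u)}\le\frac{C}{\sqrt{\rho_t}}.\tag{6}
$$
We also use the elementary bound
$$
1-(1-\alpha)^\ell\ge\tfrac12\min\{1,\ell\alpha\}.\tag{7}
$$

## 3 Adaptive Dropout as a Trap Model

Throughout this section the rule is kinked, $\mathbf w^*$ has a stable zero at $j$, and $\gamma>0$ is fixed. The *lower and upper densities* of a set $\mathcal T$ of times are the lower and upper limits of $\tau_T^{-1}\sum_{t\in\mathcal T,\,t\le T}\rho_t$.

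We first show that a trajectory that remains near $\mathbf w^*$ keeps landing near zero.

**Lemma 2.** *Let $\zeta$ be a stopping time with $\Pr(\zeta=\infty)>0$ and $\Pr(t<\zeta,\ \|\mathbf w^t-\mathbf w^*\|>\varepsilon_0)\to0$. Put $\kappa_i^\zeta=\mathbb E[\mathbb 1\{i<\zeta\}q_i(0)]$. There are $\delta\in(0,\frac12]$, an integer $k\ge 1$, and a set $\mathcal T$ of positive lower density such that every $t\in\mathcal T$ satisfies*
$$
\sum_{\delta t\le i\le t}\frac{\kappa^\zeta_i}{t-i+1}\ge c,\qquad \rho_{t+\lceil t/k\rceil}\ge\frac{\rho_t}2,\qquad t\rho_t\ge(\log t)^{-1-\gamma}.\tag{8}
$$

*Proof.* Apply $|y|=\operatorname{sgn}(x_t)y+2(-\operatorname{sgn}(x_t)y)_+$ to the next value before clipping. Since clipping cannot increase its magnitude, when $\|\mathbf w^t-\mathbf w^*\|\le\varepsilon_0$ we get
$$
\mathbb E[|x_{t+1}|-|x_t|\mid\mathcal F_t]\le-\beta\rho_t+2\rho_t\,\mathbb E_\xi\left(M+\sigma|\xi|-a_1x_t^2/\rho_t\right)_+ ,
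$$
where $\xi$ is standard normal. Choose $B$ so that the last term is at most $\beta\rho_t/2$ when $|x_t|>B\sqrt{\rho_t}$. In every state, the left side is at most $C\rho_t$.

Let $Q_t=\Pr(t<\zeta,\ |x_t|\le B\sqrt{\rho_t})$. Multiplying by $\mathbb 1\{t<\zeta\}$, taking expectations, and summing gives
$$
-R\le\sum_{t\le T}\rho_t\left(-\tfrac\beta2\Pr(\zeta=\infty)+CQ_t+o(1)\right).
$$
Since $Q_t\le1$, there is $c_0>0$ such that $\{t:Q_t\ge c_0\}$ has lower density at least $c_0$.

Next we bound $Q_t$ from above. Take $\delta\le\min\{\frac12,1/B\}$. By Lemma 1(2), the range $|x_t|\ge\delta\sqrt{\rho_t}$ contributes at most $\kappa_t^\zeta/c_\delta$. In the remaining range we split according to the last jump $i$, using $\{t<\zeta\}\subseteq\{i<\zeta\}$. By (5), (6), and $\int_{-1}^1(1-\alpha(u))^{\ell-1}du\le2/(a_1\ell)$, this range contributes at most
$$
o(1)+C\delta+C\sum_{i<t}\frac{\kappa_i^\zeta}{t-i},
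$$
with $C$ independent of $\delta$. As $\kappa_i^\zeta\le C$, the terms with $i<\delta t$ total at most $C\delta$. For small enough $\delta$, the first inequality in (8) therefore holds at all large $t$ with $Q_t\ge c_0$.

Finally we discard the times at which the other inequalities fail. The map $t\mapsto t+\lceil t/k\rceil$ is strictly increasing, and its range omits exactly the positive integers congruent to $1$ modulo $k+1$. Hence
$$
\sum_{t\le T}\left(\rho_t-\rho_{t+\lceil t/k\rceil}\right)\le\rho_1+\frac{\tau_T}{k+1}.
$$
So the second inequality fails on a set of upper density at most $2/(k+1)$, which is less than $c_0$ for large $k$. The third fails on a set over which $\rho_t$ is summable. ∎

Each landing near zero risks a long jump later.

**Lemma 3.** *In the setting of Lemma 2, let $\varepsilon_t=\varepsilon(\log t)^{-a}$ and $\theta_t=(\log t)^{a'}$, with $\varepsilon>0$ and $a,a'\ge0$. Suppose that $|x_i|\le\varepsilon_i$ on $\{i<\zeta\}$ for large $i$. Let $E_i$ be the event that $i<\zeta$, the weight jumps at step $i$, and its next jump occurs by step $2i/\delta$ and has length at least $3\varepsilon_i$. Then for all $T$,*
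$$
\sum_{t\in\mathcal T,\,t\le T}\frac{\theta_t\rho_t}{\varepsilon_t\log t}\min\left\{1,\frac{t\rho_t}{\varepsilon_t}\right\}\le C+C\sum_{i\le T}\theta_i\Pr(E_i).\tag{9}
$$

*Proof.* Take a large $t\in\mathcal T$ and $\delta t\le i\le t$. Set $r=\rho_t/(6a_2\varepsilon_i)$ and $\ell=\lceil t/k\rceil$, so that $i+\ell\le2i/\delta$.

Suppose that the jump at step $i$ lands at $u\in[-r,r]$. The new keep probability lies between $a_1\min\{|u|,1\}$ and $a_2r$. By (7), the next jump comes within $\ell$ steps with probability at least $c\min\{1,t|u|\}$. At that jump the step size is at least $\rho_t/2$, and $|g_j|\ge1$ with conditional probability at least $c$. In that case the length is at least $\rho_t/(2a_2r)=3\varepsilon_i$.

On $\{i<\zeta\}$ we have $\alpha(x_i)r/\rho_i\le1/6$. Lemma 1(3) and $\varepsilon_i\le2\varepsilon_t$ thus give
$$
\Pr(E_i)\ge c\kappa_i^\zeta\int_0^r\min\{1,tu\}\,du\ge c\kappa_i^\zeta\,\frac{\rho_t}{\varepsilon_t}\min\left\{1,\frac{t\rho_t}{\varepsilon_t}\right\}.
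$$
By (8) and $\theta_t\le2\theta_i$, the $t$-th term on the left of (9) is at most
$$
C\sum_{\delta t\le i\le t}\frac{\theta_i\Pr(E_i)}{(t-i+1)\log t}.
$$
Now sum over $t$, using $\sum_{i\le t\le i/\delta}\frac1{(t-i+1)\log t}\le C$. ∎

We can now prove the speed limit.

**Theorem 4.** *Suppose that the rule is kinked and $\mathbf w^*$ has a stable zero. For every schedule and every $\gamma>0$:*

1. *Almost surely, $\limsup_t\,(\log t)^{1+\gamma}\|\mathbf w^t-\mathbf w^*\|=\infty$.*
2. *$\Pr(\mathbf w^t\to\mathbf w^*)=0$ if $\liminf_t t\rho_t>0$, and also if $t\rho_t$ is eventually nonincreasing and $\sum_t t\rho_t^2/\log t=\infty$.*
3. *$\limsup_t\,(\log t)^{2+\gamma}\Pr(\|\mathbf w^t-\mathbf w^*\|>\varepsilon_0)>0$. If $\liminf_t t\rho_t>0$, the exponent $2+\gamma$ can be replaced by $1$.*

*Proof.* For parts 1 and 2, take $\varepsilon_t$ as in Lemma 3 and $t_0$ with $\varepsilon_{t_0}\le\varepsilon_0$. Let
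$$
\zeta=\inf\{t\ge t_0:\|\mathbf w^t-\mathbf w^*\|>\varepsilon_t\},
$$
and suppose that $\Pr(\zeta=\infty)>0$. Both lemmas apply.

If $E_i$ occurs with $i\ge t_0$ and the next jump is at step $i'$, then $|x_{i'}|$ or $|x_{i'+1}|$ exceeds $\varepsilon_i$. Thus $\zeta\le i'+1$, and the only later event that can still occur is $E_{i'}$. It follows that $\sum_{i\ge t_0}\Pr(E_i)\le2$. By (9) with $\theta_t=1$,
$$
\sum_{t\in\mathcal T}\frac{\rho_t}{\varepsilon_t\log t}\min\left\{1,\frac{t\rho_t}{\varepsilon_t}\right\}<\infty.\tag{10}
$$

*Part 1.* If the claim fails, then $\Pr(\zeta=\infty)>0$ for $\varepsilon_t=\varepsilon(\log t)^{-1-\gamma}$ with some $\varepsilon$ and $t_0$. By (8), each term of (10) is at least $c\rho_t$. This contradicts the positive lower density of $\mathcal T$.

*Part 2.* If the claim fails, then $\Pr(\zeta=\infty)>0$ for $\varepsilon_t=\varepsilon_0$ and some $t_0$. Put $\omega_t=1/\log t$ under the first hypothesis and $\omega_t=t\rho_t/\log t$ under the second. In both cases $\omega_t$ is eventually nonincreasing and $\sum_t\rho_t\omega_t=\infty$. Since $\sum_{t\in\mathcal T,\,t\le T}\rho_t\ge c\tau_T-C$ for all $T$, summation by parts gives $\sum_{t\in\mathcal T}\rho_t\omega_t=\infty$. This contradicts (10).

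*Part 3.* Let $P_t=\Pr(\|\mathbf w^t-\mathbf w^*\|>\varepsilon_0)$. Put $\theta_t=(\log t)^{2+\gamma}$ for the first claim and $\theta_t=\log t$ for the second, and suppose that $\theta_tP_t\to0$. The lemmas apply with $\zeta=\infty$ and $\varepsilon_t=R$. Each term on the left of (9) is at least $c\rho_t$, so
$$
\sum_{i\le T}\theta_i\Pr(E_i)\ge c\tau_T-C.\tag{11}
$$
Let $D_t=\rho_t|s_j^tg_j^t|$ and $\psi(x)=(|x|-\varepsilon_0)_+/(R-\varepsilon_0)$. A jump of length at least $3R$ ends on the boundary, where $\psi=1$. Since $\psi$ is Lipschitz,
$$
\mathbb 1\{D_t\ge3R\}\le\psi(x_{t+1})-\psi(x_t)+CD_t\,\mathbb 1\{|x_t|>\varepsilon_0\}.
$$
Also $\mathbb E[D_t\mid\mathcal F_t]\le C\rho_t$ and $\mathbb E\psi(x_t)\le P_t$. Distinct events $E_i$ involve distinct long jumps, and $\theta_t$ is increasing. With $T'=\lfloor2T/\delta\rfloor$, summation by parts yields
$$
\sum_{i\le T}\theta_i\Pr(E_i)\le\sum_{t\le T'}\theta_t\Pr(D_t\ge3R)\le\theta_{T'}P_{T'+1}+C\sum_{t\le T'}\rho_t\theta_tP_t=o(\tau_{T'}).
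$$
Monotonicity of the schedule gives $\tau_{T'}\le\lceil2/\delta\rceil\tau_T$, so this contradicts (11). ∎

No schedule therefore gives the last iterate a polynomial rate, either almost surely or in mean square. The proof uses no convexity and no assumption on how the coordinates interact, beyond the stable zero.

## 4 Several Training Strategies and Their Limits

We now show that Theorem 4 is sharp and compare it with other ways of running (2). Table 1 collects the conclusions for the lasso.

**Table 1.** Behavior on a lasso problem whose unique solution has a stable zero. The constant $A$ is sufficiently large.

| Masks | Step size $\rho_t$ | Behavior |
|---|---|---|
| Binary | constant | all weights collapse to zero in time average |
| Binary | $At^{-p}$, $0<p\le1$ | converges to $\mathbf w^*$ with probability zero |
| Binary | $A/(t\log t)$ | error $(\log t)^{-1+o(1)}$, the optimal exponent |
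| Gaussian | $A/t$ | error $O(t^{-1/20})$ |
| Binary, with a floor | $A/t$ | error $O(t^{-1/5})$ |

For the upper bounds we call a problem *well posed* if it is linear, the rule is kinked, and on the box $F$ is convex with
$$
F(\mathbf w)-F(\mathbf w^*)\ge\mu\|\mathbf w-\mathbf w^*\|^2
$$
for some $\mu>0$. On bounded sets, the lasso objective grows at least quadratically with the distance to its solution set [11]. Every lasso problem with a unique solution, lying in the box, is thus well posed, even when $n<d$. We write $V_t=\|\mathbf w^t-\mathbf w^*\|^2$.

We use the Robbins–Siegmund theorem [12] in the following form. Suppose that nonnegative integrable adapted processes satisfy $\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t-Y_t+Z_t$ with $\sum_t\mathbb EZ_t<\infty$. Then $\mathbb EW_t$ is bounded, and almost surely $W_t$ converges and $\sum_tY_t<\infty$.

### 4.1 Rapidly Decaying Steps

**Theorem 5.** *Consider a well-posed problem.*

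1. *If the schedule satisfies $\sum_t t\rho_t^2/\log t<\infty$, then $\mathbf w^t\to\mathbf w^*$ almost surely.*
2. *If $\rho_t=A/(t\log t)$ for large $t$, with $A\ge1/\mu$, then $V_t=O((\log t)^{-2+\gamma})$ for every $\gamma>0$, almost surely and in expectation.*

*Proof.* We first show that, for large $t$ with $\rho_t\ge t^{-3/2}$, every coordinate satisfies
$$
p_t(u)\le C\min\left\{\frac t{\log t},\frac1{|u|}\right\}\qquad\text{for }|u|<\sqrt{\rho_t}.\tag{12}
$$
Each $p_{t'}$ has mass at most one, so (5) and (6) give
$$
\sum_{i<\min\{t,t'\}}\kappa_i\int_{|u|<\sqrt{\rho_t}}(1-\alpha(u))^{t'-i-1}\,du\le C .
$$
Sum over $t'\le2t$. For each $i<t$, the exponents include $0,\dots,t-1$. By (7),
$$
Ct\ge K_t\int_{1/t}^{t^{-3/4}}\min\{t,1/\alpha(u)\}\,du\ge cK_t\log t .
$$
Hence $p_t(u)\le K_t+C/\sqrt{\rho_t}\le Ct/\log t$. Lemma 1(1) and (5) also give $p_t(u)\le C/\alpha(u)$, which proves (12).

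Let $h_t=\sum_j\min\{1,\rho_t/\alpha(w_j^t)\}$. Appendix A derives the one-step bounds
$$
\mathbb E[V_{t+1}^{\,p}\mid\mathcal F_t]\le(1-2\mu\rho_t)V_t^{\,p}+C\rho_th_t^{\,p},\qquad p=1,2.\tag{13}
$$
The initial atoms and the ranges $|w_j^t|\ge\sqrt{\rho_t}$ contribute at most $C\rho_t^{p/2}$ to $\mathbb Eh_t^p$.

For part 1, (12) and $\int\min\{1,\rho/|u|\}^2du=4\rho$ give $\mathbb Eh_t^2\le Ct\rho_t/\log t$ when $\rho_t\ge t^{-3/2}$. At other times, $\rho_th_t^2\le d^2t^{-3/2}$. Thus $\sum_t\rho_t\mathbb Eh_t^2<\infty$. By (13) with $p=2$, almost surely $V_t^2$ converges and $\sum_t\rho_tV_t^2<\infty$. The limit must be zero.

For part 2, let $H=t/\log t$, so that $\rho_tH=A/(\log t)^2$. Integrating (12) against $\min\{1,\rho_t/|u|\}$, split at $|u|=\rho_t$ and $|u|=1/H$, gives
$$
\mathbb Eh_t\le C\sqrt{\rho_t}+C\rho_tH\left(1+\log\frac1{\rho_tH}\right)\le\frac{C\log\log t}{(\log t)^2}.
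$$
We may assume that $\gamma<2$. For $\theta_t=(\log t)^{2-\gamma}$ we have $\theta_{t+1}(1-2\mu\rho_t)\le\theta_t$ for large $t$, and $\sum_t\theta_{t+1}\rho_t\mathbb Eh_t<\infty$. Apply Robbins–Siegmund to $\theta_tV_t$, using (13) with $p=1$. ∎

The exponents in part 2 match those in Theorem 4. Combining part 1 with Theorem 4(2) gives the replacement for the classical condition $\sum_t\rho_t^2<\infty$.

**Corollary 6.** *Consider a well-posed problem whose solution has a stable zero, and a schedule for which $t\rho_t$ is eventually monotone. Then*
$$
\Pr(\mathbf w^t\to\mathbf w^*)=\begin{cases}1,&\sum_t t\rho_t^2/\log t<\infty,\\[2pt] 0,&\text{otherwise.}\end{cases}
$$

For example, among schedules of the form $At^{-p}(\log t)^{-b}$, convergence holds exactly when $p=1$ and $0<b\le1$.

### 4.2 Constant Steps

With a constant step, the freezing of small weights eventually affects every coordinate. The next result needs neither a kinked rule nor a stable zero.

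**Theorem 7.** *Let $\rho_t=\rho$, with any rule and any $C^1$ losses. Put $I=\int_0^R du/\alpha(u)$.*

1. *If $I<\infty$, then $\sup_t\Pr(|w_j^t|<r)\to0$ as $r\to0$, for every $j$.*
2. *If $I=\infty$, then $\frac1T\sum_{t\le T}\|\mathbf w^t\|\to0$ almost surely.*
3. *Suppose that $\alpha(u)/|u|\to a\in(0,\infty)$ as $u\to0$. If $t$ is drawn independently and uniformly from $\{1,\dots,T\}$, then $\log(1/|w_j^t|)/\log T$ converges in law to $\mathrm{Uniform}[0,1]$, for every $j$.*

*Proof.* By (4) and (5), $p_t(u)\le1/(\sigma\rho\,\alpha(u))$. This proves part 1.

*Part 2.* Fix $j$ and $\varepsilon\in(0,R)$. Let $S_1<S_2<\cdots$ be the steps at which the weight jumps from a position with $|x_t|\ge\varepsilon$. Let $G_i$ be the time from $S_i$ to its next jump of any kind.

Condition on the past and on the jump at $S_i$. With probability at least $2^{-d}$, every other coordinate with keep probability below $1/2$ is dropped. The masked weights are then bounded by $\max\{2R,R/\alpha(\varepsilon)\}$. On this event, the landing point is conditionally Gaussian, with bounded mean and standard deviation in $[\sigma\rho,\sigma\rho/\alpha(\varepsilon)]$. Its density is therefore bounded below on $[-R,R]$. By (7), the conditional mean of $\min\{G_i,\ell\}$ is at least
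$$
H_\ell=c_\varepsilon\int_0^R\min\{\ell,1/\alpha(u)\}\,du,
$$
and $H_\ell\to\infty$ as $\ell\to\infty$.

Since $S_{i+1}-S_i\ge G_i$, the strong law for bounded martingale differences gives $\liminf_iS_i/i\ge H_\ell$ for every $\ell$, if there are infinitely many $S_i$. In either case, $N_T=\#\{i:S_i\le T\}$ is $o(T)$. The same strong law gives
$$
N_T\ge\alpha(\varepsilon)\,\#\{t\le T:|x_t|\ge\varepsilon\}-o(T).
$$
The fraction of time with $|x_t|\ge\varepsilon$ thus tends to zero. As $\varepsilon$ is arbitrary and $|x_t|\le R$, part 2 follows.

*Part 3.* The rule is kinked, so for $0<|u|<\sqrt\rho$, (5) and (6) give
$$
\sum_{t\le T}p_t(u)=\sum_{i<T}\kappa_i\frac{1-(1-\alpha(u))^{T-i}}{\alpha(u)}+O(T).
$$
The sum on the right lies between $K_T/\alpha(u)-C/\alpha(u)^2$ and $K_T\min\{T,1/\alpha(u)\}$. Integrate the upper bound over $|u|<r$ for a small fixed $r$. By part 2,
$$
T-o(T)\le(2/a+o(1))K_T\log T+CrT.
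$$
Letting $r\to0$ gives $\liminf_T 2K_T\log T/(aT)\ge1$. Now integrate the lower bound over $T^{-y_2}<|u|<T^{-y_1}$, where $0<y_1<y_2<1$. The error terms are $O(T^{y_2}+T^{1-y_1})=o(T)$, so this range has probability at least $y_2-y_1-o(1)$. These lower bounds for all subintervals of $(0,1)$ imply convergence to the uniform law. ∎

By (1), $I=\infty$ exactly when $\int_0^R\Omega'(u)\,du/u=\infty$. This includes every penalty with $\Omega'(0+)>0$. For $\ell_p^p$ penalties, collapse occurs exactly when $p\le1$, which is the range in which they select variables. The limiting law in part 3 does not depend on the data at all.

### 4.3 Gaussian Masks and Floors

Gaussian masks $s_j^t\sim\mathcal N(1,\alpha(w_j^t)^{-1}-1)$ have the same first two moments as binary masks. They have the same effective penalty and satisfy (3), but they never freeze a weight. Alternatively, one can retain binary masks and limit the freezing by a floor on the keep probability, in the spirit of the conditions used for coordinate sampling in [13].

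**Theorem 8.** *Consider a well-posed problem, and let $\rho_t=A/t$ for large $t$, with $A\ge1/\mu$. Almost surely and in expectation:*

1. *With Gaussian masks, $V_t=O(t^{-1/10})$.*
2. *For the lasso with binary masks and keep probabilities $\max\{\alpha(w_j^t),\sqrt{\rho_t}\}$, $V_t=O(t^{-2/5})$.*

The proof is in Appendix B. We have not optimized these exponents, since any polynomial rate is exponentially separated from Theorem 4.

## 5 Discussion

The effective penalty gives the mean direction of an adaptive dropout step, but convergence to a sparse solution depends on more than that mean. LeJeune et al. ask whether dropout noise has any benefit beyond its penalty. For unbiased binary masks, we have shown that it has a cost that no nonincreasing, nonsummable schedule removes.

Our proofs use $\sigma>0$ to smooth the landing distribution, and we do not prove the theorems for $\sigma=0$. One example shows that long jumps can persist without this noise. Take $d=1$, $\mathcal L(w)=w^2/2$, no clipping, and $\alpha(u)=|u|/\sqrt{u^2+\lambda^2}$, for which $\Omega'(0+)=1$. With a constant step $\rho\in(0,1)$, each jump applies the generalized Boole map
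$$
w\mapsto(1-\rho)w-\rho\lambda^2/w .
$$
Such maps send Cauchy laws to Cauchy laws by acting on their complex parameter [14], and this one fixes $\lambda\sqrt{-1}$. From a Cauchy initialization of scale $\lambda$, the weight has that same law after every jump, however small $\rho$ is.

Three other limits on scope should be kept in mind. Theorem 4 concerns the last iterate, so selecting a good iterate afterwards may do better. Theorem 7 is asymptotic, and we expect large weights to take very long to collapse when $\rho$ is small. Finally, the variational dropout experiments in [1] use Gaussian masks and learned dropout parameters, and our lower bounds do not cover them. It would be useful to know whether learning the keep probabilities, rather than setting them from the current weights, is enough to prevent the traps.

## Appendix A: One-Step Bounds

We prove (13). Write $\rho=\rho_t$, $\mathbf e=\mathbf w^t-\mathbf w^*$, and $\alpha_j=\alpha(w_j^t)$. All expectations are conditional on $\mathcal F_t$.

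Clipping is nonexpansive and $\mathbb E(s_j^tg_j^t)^2\le C/\alpha_j$, so (3) gives
$$
\mathbb E(w_j^{t+1}-w_j^*)^2\le e_j^2-2\rho e_j\,\partial_jF(\mathbf w^t)+C\rho^2/\alpha_j.\tag{14}
$$
If $\alpha_j\le\rho$, the coordinate moves with probability at most $\rho$. Since the box and $\partial_jF$ are bounded, the last term of (14) can then be replaced by $C\rho$. Convexity and quadratic growth give $\langle\mathbf e,\nabla F(\mathbf w^t)\rangle\ge\mu V_t$. Summing over $j$ proves (13) for $p=1$.

Let $D=\|\mathbf w^{t+1}-\mathbf w^t\|$. For $p=1,2$,
$$
\mathbb ED^{2p}\le C\sum_j\alpha_j\min\{1,\rho/\alpha_j\}^{2p}\le C\rho h_t^{\,p}.
$$
Since $|V_{t+1}-V_t|\le2\sqrt{V_t}D+D^2$, expanding the square and using the case $p=1$ gives
$$
\mathbb EV_{t+1}^2\le(1-4\mu\rho)V_t^2+C\rho V_th_t+C\rho h_t^2.
$$
Finally, $CV_th_t\le2\mu V_t^2+C'h_t^2$, which proves the case $p=2$. ∎

## Appendix B: Proof of Theorem 8

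We keep the conventions of Appendix A.

**Gaussian masks.** Since $|u|/\sqrt{\alpha(u)}$ is bounded, every moment of $\mathbf s^t\odot\mathbf w^t$, and hence of $\mathbf g^t$, is uniformly bounded. By Cauchy–Schwarz, $\mathbb E|s_j^tg_j^t|^k\le C_k\alpha_j^{-k/2}$. Thus (14) still holds. Because the box is bounded, its last term can be replaced by $C\min\{1,\rho^2/|w_j^t|\}$.

We claim that for small $\rho$, from every state,
$$
\mathbb E\min\{1,\rho^2/|x_{t+1}|\}\le C\rho^{9/8}.\tag{15}
$$
If $|x_t|>\sqrt\rho$, Markov's inequality with $k=8$ gives $\Pr(|x_{t+1}|<\sqrt\rho/2)\le C\rho^2$. The left side of (15) is then at most $C\rho^{3/2}$.

If $|x_t|\le\sqrt\rho$, the mask has standard deviation at least $c\rho^{-1/4}$. Given the masks and $\mathcal L_t$, the unclipped next value $Y$ is Gaussian with standard deviation $\sigma\rho|s_j^t|$. Every Gaussian variable $Z$ with standard deviation $v$ satisfies $\mathbb E|Z|^{-9/10}\le Cv^{-9/10}$. Applying this twice gives
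$$
\mathbb E(\rho^2/|Y|)^{9/10}\le C\rho^{9/10}\,\mathbb E|s_j^t|^{-9/10}\le C\rho^{9/10+9/40}=C\rho^{9/8}.
$$
Clipping adds at most $\rho^2$, which proves (15).

Since the steps are nonincreasing, we obtain $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-2\mu\rho_t)V_t+Z_t$, where $Z_t\ge0$ has unconditional mean $O(t^{-9/8})$. As $9/8-1/10>1$, Robbins–Siegmund applies to $t^{1/10}V_t$.

**Floors.** The mean of $\mathbf s^t\odot\mathbf g^t$ is now $\nabla\mathcal L(\mathbf w^t)+\lambda\boldsymbol\nu$, with $\nu_j\operatorname{sgn}(w_j^t)\in[0,1]$. Moreover, $\nu_j=\operatorname{sgn}(w_j^t)$ unless $|w_j^t|\le\sqrt\rho/a_1$. By convexity of $\mathcal L$,
$$
\langle\mathbf e,\nabla\mathcal L(\mathbf w^t)+\lambda\boldsymbol\nu\rangle\ge F(\mathbf w^t)-F(\mathbf w^*)-C\sqrt\rho\ge\mu V_t-C\sqrt\rho .
$$
Also $\mathbb E\|\mathbf s^t\odot\mathbf g^t\|^2\le C/\sqrt\rho$. Hence $\mathbb EV_{t+1}\le(1-2\mu\rho)V_t+C\rho^{3/2}$, and Robbins–Siegmund applies to $t^{2/5}V_t$. ∎

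## References

[1] D. LeJeune, H. Javadi, and R. G. Baraniuk. The flip side of the reweighted coin: Duality of adaptive dropout and regularization. *NeurIPS*, 2021. arXiv:2106.07769.

[2] Y. Li and F. Liu. Whiteout: Gaussian adaptive noise regularization in deep neural networks. arXiv:1612.01490, 2016.

[3] N. Khan, J. Shah, and I. Stavness. Bridgeout: Stochastic bridge regularization for deep neural networks. arXiv:1804.08042, 2018.

[4] A. Senen-Cerda and J. Sanders. Almost sure convergence of dropout algorithms for neural networks. arXiv:2002.02247, 2020.

[5] G. Clara, S. Langer, and J. Schmidt-Hieber. Dropout regularization versus $\ell_2$-penalization in the linear model. *Journal of Machine Learning Research*, 25, 2024.

[6] J. Li, J. Schmidt-Hieber, and W. B. Wu. Asymptotics of stochastic gradient descent with dropout regularization in linear models. arXiv:2409.07434, 2024.

[7] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri. Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

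[8] R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang. Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds. arXiv:2504.12601, 2025.

[9] J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *Journal de Physique I*, 2:1705–1713, 1992.

[10] F. Bardou, J.-P. Bouchaud, A. Aspect, and C. Cohen-Tannoudji. *Lévy Statistics and Laser Cooling*. Cambridge University Press, 2002.

[11] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

[12] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257, 1971.

[13] R. Leluc and F. Portier. SGD with coordinate sampling: Theory and practice. arXiv:2105.11818, 2021.

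[14] G. Letac. Which functions preserve Cauchy laws? *Proceedings of the American Mathematical Society*, 67:277–286, 1977.
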